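# A Short Proof of Exponential Stability for a Class of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the exponential stability theorem of Chan-Zheng, Borja, Monshizadeh, and Scherpen for port-Hamiltonian mechanical systems with positive definite damping and a nondegenerate minimum of the potential energy. A scalar inequality replaces the original block-matrix analysis and validates every Lyapunov candidate in their family, for a sufficiently small weight of the cross term. If the potential is radially unbounded and has no other critical point, the same inequality shows that all trajectories converge at a common exponential rate, with an overshoot constant that depends on the size of the initial state. We show by example that this dependence cannot be removed. Hence, the original global claim is false if it is read as requiring a single overshoot constant.

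## I. Introduction

The Hamiltonian of a damped mechanical system in port-Hamiltonian (pH) form does not increase along the trajectories. However, its derivative vanishes whenever the momenta do, so the energy balance alone does not establish *exponential stability* (ES).

A classical remedy, associated with Chetaev [1], is to add a small cross term to the energy. Koditschek [2] constructs strict Lyapunov functions for mechanical systems in this way. For damped second-order gradient systems, such a deformation of the energy is used in [3] and, on arbitrary bounded sets, in [4]. With constant scalar damping and no gyroscopic forces, the mixed terms in the derivative can even be cancelled exactly [5].

The authors of [6] treat state-dependent interconnection, gyroscopic, and damping matrices. Their Theorem 1 asserts that a family of deformed energies, indexed by a matrix function $\Phi$, certifies ES, and that *global exponential stability* (GES) holds for radially unbounded potentials. Their proof writes the derivative of the candidate as a quadratic form with a $2n\times 2n$ matrix, selects one $\Phi$, and analyzes a Schur complement. This approach is extended in [7] and [8].

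In this paper, we compute the derivative of the cross term only at zero momentum. The rest of that derivative carries a factor of the momentum, so the damping absorbs it whatever its formula is. The principle that an auxiliary function matters only where the dissipation vanishes is due to Matrosov [9], and it is used to build strict Lyapunov functions in [10]. The candidate function is that of [6]. Our *contributions* are:

(i) An elementary proof of the local statement of [6, Theorem 1] for every admissible $\Phi$, without the boundedness hypotheses made there.

(ii) A proof, by the same estimate, of the global statement with a common rate and an overshoot constant that is uniform on bounded sets. It requires a radially unbounded potential with a single critical point. The latter property is automatic if the potential is locally strongly convex at every point.

(iii) Examples showing that neither the condition on the critical points nor the dependence of the overshoot on the initial state can be dropped.

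Section II contains the theorem and its proof. Section III examines the limits of the global statement and compares the proof with earlier ones. Section IV closes the paper.

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean norm, $I_n$ is the identity matrix, and $M>0$ means that $M$ is symmetric and positive definite. A dot denotes differentiation along the trajectories. On a given set, $f=O(g)$ means that $\|f\|\le cg$ on the whole set for some constant $c$. For nonnegative functions, $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. As in [6], the data $A,J,D,U,\Phi$ are twice continuously differentiable.

**Caveat:** arguments of functions are dropped where no confusion can arise.

## II. Exponential stability via a scalar inequality

We study the pH system

$$
\begin{aligned}
\dot q&=A(q)p,\\
\dot p&=-A^\top(q)\nabla U(q)+\big[J(q,p)-D(q,p)\big]p,\\
H(q,p)&=\tfrac12p^\top p+U(q),
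\end{aligned}\tag{1}
$$

where $q,p\in\mathbb R^n$, $A$ is invertible, $J=-J^\top$, and $D>0$. We write $x:=\mathrm{col}(q,p)$, $x_0:=x(0)$, and $x_\star:=0_{2n}$. Subtracting a constant, we take $U(0)=0$.

**Assumption 1.** $\nabla U(0)=0$ and $\nabla^2U(0)>0$.

In [6], $U$ is "locally strongly convex" with an isolated minimum at the origin. This may mean strong convexity near every point or only near the origin, and Assumption 1 holds in both cases. The further hypothesis of [6] that $A$ and $D$ are bounded is not needed.

Our stability notions refer to the estimate

$$
\|x(t)\|\le k\,e^{-\lambda t}\|x_0\|,\qquad t\ge0,\tag{2}
$$

with $k,\lambda>0$. We say that $x_\star$ is

- *ES* if (2) holds for all $x_0$ in a neighborhood of $x_\star$;
- *weakly GES* if there is one $\lambda$ such that (2) holds on every ball $\|x_0\|\le r$, with $k$ depending on $r$;
- *uniformly GES* if (2) holds for all $x_0$ with one pair $(k,\lambda)$.

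The second notion is a form of the global $\mathcal K$-exponential stability of [11]. The third is the definition of GES in [12].

**Theorem 1.** Let (1) satisfy Assumption 1. Take any $\Phi:\mathbb R^n\to\mathbb R^{n\times n}$ such that

$$
A(q)\Phi(q)+\Phi^\top(q)A^\top(q)>0,\tag{3}
$$

for instance $\Phi=A^\top$, and define

$$
S:=H+\epsilon\,p^\top\Phi(q)\nabla U(q).\tag{4}
$$

*(i)* The point $x_\star$ is ES with Lyapunov function $S$. More precisely, there is a neighborhood $\Omega$ of $x_\star$ on which, for each sufficiently small $\epsilon>0$,

$$
c_1\|x\|^2\le S\le c_2\|x\|^2,\qquad \dot S\le-c_3\|x\|^2\tag{5}
$$

for some constants $c_1,c_2,c_3>0$.

*(ii)* Suppose also that $U$ is radially unbounded and has no critical point other than the origin. Then $\Omega$ can be any sublevel set $\{H\le h\}$ with $h>0$, the range of $\epsilon$ depending on $h$, and $x_\star$ is weakly GES.

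*Proof.* **The set $\Omega$.** From (1), $\dot H=-p^\top Dp\le0$. By Assumption 1 and Taylor's formula,

$$
U\asymp\|q\|^2,\qquad\|\nabla U\|\asymp\|q\|\tag{6}
$$

on a small closed ball $B$ centered at $x_\star$. For (i), take $\Omega:=\{x\in B: H\le h\}$ with $0<h<\min_{\partial B}H$.

For (ii), take the compact set $\Omega:=\{H\le h\}$. Here $U$ attains its minimum, and can do so only at its critical point. Thus, $U$ and $\|\nabla U\|$ are positive for $q\ne0$, and (6) extends to $\Omega$ by continuity and compactness.

In both cases, $\Omega$ is a compact, forward invariant neighborhood of $x_\star$ on which (6) holds.

**The estimate.** Put $w:=\Phi\nabla U$ and $C:=p^\top w$, so that $S=H+\epsilon C$. The function $w$ is $C^1$, depends only on $q$, and vanishes at $q=0$. Hence, on $\Omega$, (1) gives

$$
w=O(\|q\|),\qquad \dot w=O(\|p\|),\qquad \dot p=-A^\top\nabla U+O(\|p\|),
$$

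and therefore

$$
\dot C=\dot p^\top w+p^\top\dot w=-(\nabla U)^\top A\Phi\,\nabla U+O(\|p\|\|x\|).\tag{7}
$$

By compactness, $D$ and the matrix in (3) are uniformly positive definite on $\Omega$. Using (6), (7), and $\|q\|^2\ge\|x\|^2-\|p\|\|x\|$, we obtain constants $0<a\le b$, independent of $\epsilon$, such that on $\Omega$

$$
\begin{aligned}
&a\|x\|^2\le H\le b\|x\|^2, &\qquad& |C|\le b\|x\|^2,\\
&\dot H\le-a\|p\|^2, && \dot C\le-a\|x\|^2+b\|p\|\|x\|.
\end{aligned}\tag{8}
$$

Let $0<\epsilon\le a^2/(2b^2)$. Then $\epsilon b\le a/2$, so $\frac a2\|x\|^2\le S\le2b\|x\|^2$. Completing the square in $\|p\|$,

$$
\dot S\le-a\|p\|^2+\epsilon b\|p\|\|x\|-\epsilon a\|x\|^2
\le\Big(\frac{\epsilon^2b^2}{4a}-\epsilon a\Big)\|x\|^2
\le-\frac{\epsilon a}{2}\|x\|^2.\tag{9}
$$

This proves (5). Integrating $\dot S\le-\frac{\epsilon a}{4b}S$ gives (2) for all $x_0\in\Omega$, with

$$
k=2\sqrt{b/a},\qquad\lambda=\frac{\epsilon a}{8b}.\tag{10}
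$$

**A common rate in (ii).** Let $k_h,\lambda_h$ be the constants (10) for $\{H\le h\}$. By (2), there is a time $T_h$ at which all trajectories starting in this set lie in $\{H\le1\}$. Restarting at $T_h$ gives

$$
\|x(t)\|\le k_1k_h\,e^{-\lambda_1(t-T_h)}\|x_0\|
$$

for $t\ge T_h$. This bound also holds for $t\le T_h$, because $\|x(t)\|\le k_h\|x_0\|$ and $k_1\ge1$. Every ball lies in a sublevel set of $H$, so $x_\star$ is weakly GES with rate $\lambda_1$. ∎

Compactness serves only to make the constants in (8) uniform. Thus, global bounds on the data give a global estimate.

**Corollary 1.** Let Assumption 1 hold. Suppose that, for some $c>0$ and all $q,p$,

$$
cI_n\le\nabla^2U\le c^{-1}I_n,\qquad D\ge cI_n,\qquad A\Phi+\Phi^\top A^\top\ge cI_n.
$$

Suppose also that $A$, $J$, $D$, and the Jacobian of $\Phi\nabla U$ are bounded. Then $x_\star$ is uniformly GES.

*Proof.* Under these hypotheses, (6)–(8) hold on $\mathbb R^{2n}$, and the trajectories are bounded because $\dot H\le0$. Hence, (9) and (10) apply with $\Omega=\mathbb R^{2n}$. ∎

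**Remark 1.** If $U$ is strongly convex near every point, then $\nabla^2U>0$ everywhere, so $U$ is strictly convex and has only one critical point. Under this reading of [6], Theorem 1(ii) adds no hypothesis. If strong convexity is required only near the origin, the condition on the critical points is necessary, since each critical point $\bar q$ gives an equilibrium $(\bar q,0)$ of (1). It does not follow from radial unboundedness, as $U(q)=q^2(q-1)^2$ shows.

## III. Limits of the global statement

The paper [6] does not define GES. It infers this property from the radial unboundedness of $S$, after invoking [12, Theorem 4.10] for the local part. The global version of that theorem, however, requires bounds such as (5) to hold on the whole space with fixed constants. The next proposition shows that no argument can give uniform GES under the hypotheses of [6].

**Proposition 1.** Consider (1) with $n=2$ and

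$$
U=\tfrac12\|q\|^2,\qquad A=D=I_2,\qquad J=\|q\|^2R,\qquad R:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Here $U$ is strongly convex on $\mathbb R^2$ and radially unbounded, and $A$ and $D$ are bounded. Nevertheless, $x_\star$ is not uniformly GES.

*Proof.* Let $\ell:=p^\top Rq$ be the angular momentum. Since $R^\top=-R$ and $R^\top R=I_2$,

$$
\dot\ell=\big(-q-p+\|q\|^2Rp\big)^\top Rq=-\ell+\|q\|^2p^\top q=-\ell+\frac{d}{dt}\frac{\|q\|^4}{4}.
$$

Start with $p(0)=0$ and $\|q(0)\|=r$. Then $\ell(0)=0$ and $|\ell|\le H\le r^2/2$ for all $t\ge0$. Integration yields

$$
\|q(t)\|^4=r^4+4\ell(t)+4\int_0^t\ell(s)\,ds\ \ge\ r^4-2(1+t)r^2.
$$

If (2) held with fixed $k$ and $\lambda$, we would have

$$
k^4e^{-4\lambda t}\ge1-\frac{2(1+t)}{r^2}
$$

for all $r>0$ and $t\ge0$. Letting $r\to\infty$ and then $t\to\infty$ gives a contradiction. ∎

This system satisfies all the hypotheses of Corollary 1, with $\Phi=I_2$, except the boundedness of $J$.

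**Remark 2.** Uniform GES can also fail without gyroscopic forces. Take $n=1$, $A=D=1$, $J=0$, and $U=\sqrt{1+q^2}-1$, which is radially unbounded and satisfies $U''>0$. Then $|\dot p+p|\le1$. The trajectory starting at $(r,0)$ therefore satisfies $|p|\le1$ and $q(t)\ge r-t$, and the same two limits give a contradiction.

### A. Discussion

Theorem 1 recovers part (i) of [6, Theorem 1] in full. It recovers part (ii) in the weak sense whenever the equilibrium is unique, while Proposition 1 refutes part (ii) in the uniform sense. We compare the proof with the two other routes known to us.

(i) **Block-matrix analysis.** The proof in [6] expands $\dot C$ completely, including the terms in $\dot\Phi$, $\nabla^2U$, and $J$. It then assembles and symmetrizes a block matrix, specializes to $\Phi=A^\top$, tests a Schur complement, and introduces a state-dependent minimum eigenvalue. The two lines (7) and (9) replace all of these steps. They apply to every $\Phi$ satisfying (3), and to the local and global parts at once.

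(ii) **Linearization.** One can show that the Jacobian of (1) at $x_\star$ is Hurwitz, apply Lyapunov's indirect method, and obtain global convergence from LaSalle's invariance principle [12]. This takes a spectral argument and two general theorems, and the assertion about $S$ still needs an estimate of $\dot S$. The proof above shows that this last estimate is enough by itself.

## IV. Concluding Remarks

We have proved the local ES theorem of [6], for its whole family of Lyapunov functions, using Taylor's formula, compactness, and one completion of a square. For a radially unbounded potential with a single critical point, the same estimate holds on each energy sublevel set and gives a common rate of convergence for all trajectories. A common overshoot constant does not exist in general, but it does under the global bounds of Corollary 1.
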